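# A Product-Free Proof of the Characterization of Tight Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive language model is tight when its sampling process stops with probability 1. Meister et al. (2022) and Du et al. (2023) characterize this property through the series of conditional stopping probabilities. Both proofs write the probability of never stopping as an infinite product and then need a second theorem to relate that product to the series. We give a proof that needs neither step. Each term of the series is a fraction determined by the distribution of the stopping time, and each direction of the characterization follows from bounding the denominator of that fraction.

## 1 Introduction

Most language models in natural language processing produce text one symbol at a time, until they emit an end-of-sequence symbol, EOS. Such a model describes a distribution over finite strings only if EOS arrives with probability 1. It is then called **tight**. Normalizing each next-symbol distribution does not guarantee tightness, and some recurrent networks lack it (Chen et al., 2018; Welleck et al., 2020).

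The main theorem of Du et al. (2023, Thm. 4.7), which is also Prop. 2.4 of Meister et al. (2022), identifies the tight models exactly. Consider the probability of stopping at step $t$, given that step $t$ is reached. A model is tight precisely when one of these numbers is 1 or their sum is infinite.

Both proofs reduce the theorem to the **product–sum lemma**: for $a_t\in[0,1)$, the product $\prod_t(1-a_t)$ vanishes exactly when $\sum_t a_t$ diverges. Meister et al. cite this lemma. Du et al. prove it by applying both Borel–Cantelli lemmata on an auxiliary product space. The lemma contains the difficulty, since it is itself the theorem for a one-letter alphabet.

We avoid the lemma by changing variables. Earlier proofs express unconditional probabilities in terms of conditional ones, which creates products. We express the conditional probabilities in terms of the unconditional ones, which creates only sums. The theorem then follows from two one-line estimates (§4.2). One of them is the estimate behind a classical theorem of Dini (1867) on the remainders of a series. Our contribution is to apply it directly to the stopping time, so that no product has to be analyzed. We also recover the tightness results for recurrent networks and Transformers (§5). No result of either earlier paper is assumed.

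## 2 Motivating Examples

Fix a finite alphabet $\Sigma$ and put $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$, where $\mathrm{EOS}\notin\Sigma$.

**Definition 2.1.** An **autoregressive sequence model** (ASM) assigns to each $\boldsymbol x\in\overline\Sigma^*$ a probability distribution $\bar p(\cdot\mid\boldsymbol x)$ on $\overline\Sigma$. Its prefix and string probabilities are

$$
\bar p(\boldsymbol x)=\prod_{t=1}^{|\boldsymbol x|}\bar p(x_t\mid\boldsymbol x_{<t})\quad(\boldsymbol x\in\overline\Sigma^*),
\qquad
p(\boldsymbol x)=\bar p(\boldsymbol x)\,\bar p(\mathrm{EOS}\mid\boldsymbol x)\quad(\boldsymbol x\in\Sigma^*).
$$

Two models over $\Sigma=\{\mathtt a\}$ show the mechanism of the proof.

**Example 2.2** (a tight model; Du et al., 2023, Ex. 2.5). Let $\bar p(\mathrm{EOS}\mid\mathtt a^{t-1})=\frac1{t+1}$. By induction, the model reaches step $t$ with probability $\frac1t$ and stops there with probability $\frac1{t(t+1)}$. The stopping probabilities sum to 1.

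**Example 2.3** (the same model with half its mass lost). Let $\bar p(\mathrm{EOS}\mid\mathtt a^{t-1})=\frac1{(t+1)^2}$. This model reaches step $t$ with probability $\frac12+\frac1{2t}$ and stops there with probability $\frac1{2t(t+1)}$. Every string has half the probability it had in Ex. 2.2.

In both examples, the conditional EOS probability is the probability of stopping at step $t$ divided by the probability of reaching it. The numerators are summable in both. In Ex. 2.3, the lost mass keeps every denominator above $\frac12$, so the quotients are summable too. In Ex. 2.2, each denominator is just the sum of the remaining numerators. We will see that this always forces divergence.

## 3 The Law of the Stopping Time

### 3.1 The Measure

For $\boldsymbol x\in\overline\Sigma^*$, the **cylinder** $\overline C(\boldsymbol x)$ consists of the infinite sequences over $\overline\Sigma$ that begin with $\boldsymbol x$. Sampling from an ASM is described by a probability measure $\mathbb P$ on the $\sigma$-algebra generated by the cylinders, with

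$$
\mathbb P\big(\overline C(\boldsymbol x)\big)=\bar p(\boldsymbol x).\tag{1}
$$

Our argument applies to any probability measure satisfying Eq. (1). For completeness, App. B constructs one.

### 3.2 The Stopping Time

Let $T$ be the position of the first EOS in a sequence, with $T=\infty$ if there is none. The events $\{T=t\}$ and $\{T\ge t\}$ are the disjoint unions of the cylinders $\overline C(\boldsymbol x\,\mathrm{EOS})$ and $\overline C(\boldsymbol x)$, respectively, over $\boldsymbol x\in\Sigma^{t-1}$. Their probabilities are

$$
m_t:=\mathbb P(T=t)=\sum_{\boldsymbol x\in\Sigma^{t-1}}\bar p(\boldsymbol x)\,\bar p(\mathrm{EOS}\mid\boldsymbol x),
\qquad
s_t:=\mathbb P(T\ge t)=\sum_{\boldsymbol x\in\Sigma^{t-1}}\bar p(\boldsymbol x).\tag{2}
$$

The event $\{T=\infty\}$ is the complement of $\bigcup_{t\geq 1}\{T=t\}$, so it is measurable. Write $\ell:=\mathbb P(T=\infty)$ for the leaked mass.

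**Definition 3.1.** The ASM is **tight** if $\ell=0$. Whenever $s_t>0$, its **conditional stopping probability** at step $t$ is

$$
\widetilde p_{\mathrm{EOS}}(t):=\mathbb P(T=t\mid T\ge t)=\frac{m_t}{s_t}.
$$

These are the notions in Def. 4.1 and Eqs. (20)–(21) of Du et al. (2023), written in terms of $T$. Splitting the event $\{T\ge t\}$ according to the value of $T$ gives

$$
s_t=\ell+m_t+m_{t+1}+\cdots,\qquad s_1=1.\tag{3}
$$

Eq. (3) is the only fact about the model that the characterization needs.

## 4 Characterizing Tightness

### 4.1 A Sufficient Condition

We begin with the test used in applications.

**Proposition 4.1** (Du et al., 2023, Prop. 4.3). *Let $f\ge0$ satisfy $\sum_t f(t)=\infty$. An ASM is tight provided that $\bar p(\mathrm{EOS}\mid\boldsymbol x)\ge f(t)$ for every $t\ge1$ and $\boldsymbol x\in\Sigma^{t-1}$.*

*Proof.* Eqs. (2) and (3) give $m_t\ge f(t)s_t\ge f(t)\ell$. Since $\sum_t m_t\le1$, this forces $\ell=0$. ∎

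### 4.2 The Exact Criterion

**Theorem 4.2** (Meister et al., 2022, Prop. 2.4; Du et al., 2023, Thm. 4.7). *For every ASM, the following are equivalent:*

*(a) the ASM is tight;*

*(b) some $\widetilde p_{\mathrm{EOS}}(t)$ equals 1, or $\sum_{t\ge1}\widetilde p_{\mathrm{EOS}}(t)=\infty$.*

*Proof.* Suppose $\ell>0$. By Eq. (3), $s_t\ge\ell+m_t$. Hence every $\widetilde p_{\mathrm{EOS}}(t)$ is defined and less than 1, and

$$
\sum_{t\ge1}\frac{m_t}{s_t}\;\le\;\sum_{t\ge1}\frac{m_t}{\ell}\;\le\;\frac1\ell.\tag{4}
$$

So (b) fails.

Suppose $\ell=0$ and no $\widetilde p_{\mathrm{EOS}}(t)$ equals 1. Then every $s_t$ is positive, because $s_1=1$ and $s_{t+1}=s_t-m_t$. By Eq. (3), the $s_t$ are non-increasing and $s_n=\sum_{t\ge n}m_t$. Thus, for every $n$,

$$
\sum_{t\ge n}\frac{m_t}{s_t}\;\ge\;\sum_{t\ge n}\frac{m_t}{s_n}\;=\;1.\tag{5}
$$

The tails of a convergent series tend to 0, so this series diverges and (b) holds. ∎

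The proof also shows that (b) is always meaningful: unless some term equals 1, all terms of the series are defined. It allows arbitrary dependence on the prefix and arbitrary zero probabilities.

### 4.3 Comparison with the Product Argument

The Borel–Cantelli lemmata can be removed from the earlier argument by standard means, so the fair comparison is with its most economical complete form. That form combines the reduction of Meister et al. with an elementary proof of the product–sum lemma. Write $a_t=\widetilde p_{\mathrm{EOS}}(t)$. After setting aside the case where some $a_t=1$, it has four steps:

1. Derive $\ell=\prod_t(1-a_t)$ from the chain rule and a passage to the limit.
2. Bound products above in terms of sums, for example using $1-a\le e^{-a}$.
3. Bound products below in terms of sums, using either $1-a\ge e^{-2a}$ for small $a$ (as in Balázs, n.d.) or the Weierstrass inequality $\prod(1-a_t)\ge1-\sum a_t$.
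4. Choose a tail on which the lower bound is valid and positive, and restore the omitted factors.

The proof of Thm. 4.2 needs no product formula, no auxiliary inequality relating products to sums, and no splitting of a product. Eqs. (4) and (5) each replace a varying denominator by a constant. The product–sum lemma now becomes a consequence of the theorem.

**Corollary 4.3.** *For $a_t\in[0,1)$, the product $\prod_t(1-a_t)$ is zero exactly when $\sum_t a_t=\infty$.*

*Proof.* See App. C. ∎

## 5 Consequences for Common Language Models

We now recover the neural tightness results of Du et al. (2023). The estimates on the networks are theirs. We include proofs so that these results also rest only on the present paper.

A **softmax ASM** computes a vector $\boldsymbol h(\boldsymbol x)\in\mathbb R^d$ from the prefix $\boldsymbol x$ and sets $\bar p(a\mid\boldsymbol x)\propto\exp(\boldsymbol u_a^\top\boldsymbol h(\boldsymbol x))$, for fixed vectors $\boldsymbol u_a$, $a\in\overline\Sigma$. Put $k=\max_{a\in\Sigma}\|\boldsymbol u_a-\boldsymbol u_{\mathrm{EOS}}\|_2$.

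### 5.1 Recurrent Models

**Proposition 5.1.** *A softmax ASM is tight if $k\|\boldsymbol h(\boldsymbol x)\|_2\le\log|\boldsymbol x|$ for all sufficiently long $\boldsymbol x\in\Sigma^*$.*

*Proof.* See App. D.1. ∎

In particular, every recurrent network with a bounded activation function and a softmax output is tight.

### 5.2 Transformer Models

We use the conventions of Du et al. A Transformer (Vaswani et al., 2017) has finitely many layers, bounded position embeddings, softmax attention and a softmax output. Its position-wise maps, including layer normalization, are continuous.

**Theorem 5.2.** *Every such Transformer defines a tight ASM.*

*Proof.* See App. D.2. ∎

## 6 Conclusion

The conditional stopping probability of an ASM at step $t$ is $m_t/(\ell+m_t+m_{t+1}+\cdots)$. If the leaked mass $\ell$ is positive, these fractions are all below 1 and sum to at most $1/\ell$. If it is zero, either one fraction equals 1 or every tail of their series is at least 1. These two observations prove the full characterization of tightness.

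## Limitations

This paper contributes a proof. The statements are known, and the estimate in Eq. (5) is classical. Our claim of simplicity concerns Thm. 4.2 and is relative to the proofs discussed in §4.3 and App. A, which are the ones known to us. The criterion remains as hard to evaluate as before, since $m_t$ and $s_t$ are sums over all prefixes of a given length.

## Ethics

This work is purely mathematical and involves no data or human subjects.

## References

Márton Balázs. n.d. A product-sum lemma. Lecture note, University of Bristol. https://people.maths.bris.ac.uk/~mb13434/product_sum_lemma.pdf

F. Thomas Bruss. 1980. A counterpart of the Borel–Cantelli lemma. *Journal of Applied Probability*, 17(4):1094–1101.

Yining Chen, Sorcha Gilroy, Andreas Maletti, Jonathan May, and Kevin Knight. 2018. Recurrent neural networks as weighted language recognizers. In *Proceedings of NAACL-HLT*, pages 2261–2271.

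Ryan Cotterell. 2026. Surprisal theory is tautological (without rational grounding). arXiv:2607.21574.

Ryan Cotterell, Anej Svete, Clara Meister, Tianyu Liu, and Li Du. 2023. Formal aspects of language modeling. arXiv:2311.04329.

Grégoire Delétang et al. 2023. Language modeling is compression. arXiv:2309.10668.

Ulisse Dini. 1867. Sulle serie a termini positivi. *Annali delle Università Toscane*, 9.

Li Du, Lucas Torroba Hennigen, Tiago Pimentel, Clara Meister, Jason Eisner, and Ryan Cotterell. 2023. A measure-theoretic characterization of tight language models. In *Proceedings of ACL*. arXiv:2212.10502.

Konrad Knopp. 1954. *Theory and Application of Infinite Series*. Blackie.

Clara Meister, Tiago Pimentel, Gian Wiher, and Ryan Cotterell. 2022. Locally typical sampling. *Transactions of the Association for Computational Linguistics*. arXiv:2202.00666.

Walter Rudin. 1976. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill.

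Ashish Vaswani et al. 2017. Attention is all you need. In *Advances in Neural Information Processing Systems*, volume 30.

Sean Welleck, Ilia Kulikov, Jaedeok Kim, Richard Yuanzhe Pang, and Kyunghyun Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. In *Proceedings of EMNLP*, pages 5553–5568.

## A Related Work

Welleck et al. (2020) obtain tightness from a constant lower bound on the EOS probability. Meister et al. (2022) state the exact criterion and refer to Knopp (1954) for the product–sum lemma. Du et al. (2023) supply the measure-theoretic setting and a probabilistic proof of that lemma. The exposition of Cotterell et al. (2023, Thm. 2.5.3) follows their argument. Cotterell (2026) gives a recent application of the test in Prop. 4.1.

The closest antecedent of our proof is Dini's theorem. It states that if a series of positive terms $c_t$ converges, with remainders $r_t=\sum_{u\ge t}c_u$, then $\sum_t c_t/r_t$ diverges (see Knopp, 1954, §39, and Rudin, 1976, Ch. 3, Exercise 12). The usual proof replaces the denominators in a finite block of terms by the largest one. Eq. (5) is the same estimate applied to a whole tail. In probability theory, Bruss (1980) gives a closely related criterion for an increasing sequence of events to have a union of probability 1.

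## B Details on the Measure (§3)

**Existence.** We use the standard nested intervals of arithmetic coding (see, e.g., Delétang et al., 2023). Assign $[0,1)$ to the empty string. Given a half-open interval $I_{\boldsymbol x}$ of length $\bar p(\boldsymbol x)$, partition it into consecutive, possibly empty, half-open intervals $I_{\boldsymbol xa}$ of lengths $\bar p(\boldsymbol x)\bar p(a\mid\boldsymbol x)$, for $a\in\overline\Sigma$.

For each length $n$, a point $z\in[0,1)$ lies in $I_{\boldsymbol x}$ for exactly one $\boldsymbol x\in\overline\Sigma^n$. These strings extend one another, so they determine an infinite sequence $\phi(z)$. We have $\phi^{-1}(\overline C(\boldsymbol x))=I_{\boldsymbol x}$. Hence $\phi$ is measurable, and the image of Lebesgue measure under $\phi$ satisfies Eq. (1).

**A version without the measure.** Meister et al. define tightness by $\sum_{\boldsymbol x\in\Sigma^*}p(\boldsymbol x)=1$. This agrees with Def. 3.1, since the sum equals $\sum_t m_t=1-\ell$.

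With their definition, our proof needs no measure at all. Define $m_t$ and $s_t$ by the finite sums in Eq. (2). Then $s_1=1$, and normalization of $\bar p(\cdot\mid\boldsymbol x)$ gives $s_t=m_t+s_{t+1}$. Therefore $s_t=1-\sum_{u<t}m_u$. Since every $s_t$ is non-negative, so is $\ell:=1-\sum_u m_u$, and Eq. (3) follows.

## C Proof of Cor. 4.3

Take $\Sigma=\{\mathtt a\}$ and $\bar p(\mathrm{EOS}\mid\mathtt a^{t-1})=a_t$. By Eq. (2), $s_{n+1}=\prod_{t\le n}(1-a_t)>0$ and $\widetilde p_{\mathrm{EOS}}(t)=a_t<1$. By Eq. (3), $s_n\to\ell$. The infinite product therefore equals $\ell$, and Thm. 4.2 gives the claim. ∎

## D Proofs for Common Language Models (§5)

### D.1 Proof of Prop. 5.1

By the Cauchy–Schwarz inequality,

$$
\bar p(\mathrm{EOS}\mid\boldsymbol x)
=\frac1{1+\sum_{a\in\Sigma}\exp\big((\boldsymbol u_a-\boldsymbol u_{\mathrm{EOS}})^\top\boldsymbol h(\boldsymbol x)\big)}
\ge\frac1{1+|\Sigma|\exp\big(k\|\boldsymbol h(\boldsymbol x)\|_2\big)}.
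$$

For all large $t$ and all $\boldsymbol x\in\Sigma^{t-1}$, this is at least $f(t):=1/(1+|\Sigma|t)$. Set $f(t)=0$ for the finitely many other $t$. The series $\sum_t f(t)$ diverges, so Prop. 4.1 applies. ∎

### D.2 Proof of Thm. 5.2

Call a vector-valued quantity in the network *bounded* if its norm is bounded uniformly over all input strings and all positions. The input embeddings are bounded, because the alphabet is finite and the position embeddings are bounded. The output $\boldsymbol h$ is obtained from them in a fixed number of stages, each of one of two kinds:

1. A fixed continuous function is applied to a fixed number of earlier vectors at the same position. This covers projections, concatenation of heads, residual connections, feedforward maps and layer normalization. It preserves boundedness because a continuous function is bounded on a closed Euclidean ball.
2. An attention head forms a convex combination of value vectors from different positions. This preserves boundedness, whatever the weights and the number of positions, because balls are convex.

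Thus $\boldsymbol h$ is bounded, and the hypothesis of Prop. 5.1 holds. ∎
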